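\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\st}{\stackrel{\mathcal S-\mathcal L}{\longrightarrow}}
\newcommand{\pr}{\stackrel{p}{\longrightarrow}}
\allowdisplaybreaks

\title{Sharp and Uniform Central Limit Theorems of Local Polynomial Threshold Estimators for Diffusion Processes with Jumps of Infinite Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

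\begin{document}
\maketitle

\begin{abstract}
Song and Wang proved a pointwise central limit theorem for the local linear threshold estimator of the volatility function, when the jumps have finite variation and the bandwidth is larger than a Brownian increment. We prove it for local polynomials of every order, for semimartingale jumps of every activity index $\alpha<2$, and for bandwidths down to $nh\to\infty$. A single condition links the jumps to the threshold and the bandwidth, and for symmetric stable jumps this condition is also necessary. For solutions of stochastic differential equations we further approximate the normalized estimator by kernel averages of one Gaussian white noise, simultaneously over the visited levels and over all bandwidths between $n^{-1+\epsilon}$ and $n^{-\epsilon}$. The noise is asymptotically independent of the local time. This yields central limit theorems with random bandwidths, and asymptotically exact confidence bands from one path on a fixed time interval.
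\end{abstract}

\section{Introduction}

The variability of an interest rate or an asset price usually depends on its current level, and this dependence enters both derivative prices and measures of risk. High frequency records allow it to be estimated without a parametric model. A limit theorem is then needed to turn the estimate into a confidence statement.

Consider first the diffusion $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$, observed at the times $t_i=i\delta$, where $\delta=T/n$. With $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, the variable $(\Delta_iX)^2/\delta$ is nearly unbiased for $\sigma^2(X_{t_{i-1}})$, so $\sigma^2$ can be estimated by kernel regression with a bandwidth $h$. Florens-Zmirou \cite{fz93} and Jacod \cite{j00} obtained mixed normal limits, in which the local time takes the place of a design density. Hoffmann \cite{hof} found the minimax rates, Bandi and Phillips \cite{bp} treated long time spans, and Fan and Zhang \cite{fz} studied local polynomials.

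When a jump term $dJ_t$ is added to the equation, Mancini \cite{man} proposed to discard the increments whose square exceeds a threshold $\vartheta$. Mancini and Ren\`o \cite{mr} applied this to the Nadaraya--Watson estimator. Song and Wang \cite{sw} proved the stable central limit theorem, with its bias term, for the local linear estimator. In their theorem $J$ is a finite activity process plus a L\'evy process of Blumenthal--Getoor index $\alpha$. For $h=\delta^\phi$ with $\phi\ge1/5$ and $\vartheta=\delta^\eta$ with $\eta<1$, they require
\begin{equation}\label{old}
\alpha<1,\qquad \frac{\delta\log(1/\delta)}{h^2}\to0,\qquad \eta>2\phi,\qquad
1-\alpha\eta>\frac{1-\phi}2,\qquad \eta\Big(1-\frac\alpha2\Big)>\frac{1-\phi}2 .
\end{equation}

Park and Wang \cite{pw} and Kim, Park and Wang \cite{kpw} have since developed pointwise limit theory for threshold and truncated bipower estimators in general jump diffusions, including growing time spans. For volatility as a function of time, the bias caused by stable-like jumps of infinite variation can be removed; see Jacod and Todorov \cite{jt} and Boniece, Figueroa-L\'opez and Zhou \cite{bfz}. Without such structure, the lower bound of Jacod and Reiss \cite{jr} applies. Concerning uniformity in the level, Kanaya \cite{kan} gave convergence rates for continuous diffusions. Gumbel limits in the style of Bickel and Rosenblatt \cite{br} were obtained by Liu and Wu \cite{lw} for stationary time series, and by Li, Liu, Wang and Wu \cite{llww} for regression on a unit root process with i.i.d.\ errors.

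This paper keeps $T$ fixed and improves the theorem of \cite{sw} in two directions. Theorem \ref{th1} replaces all of \eqref{old} by
\[
nh\to\infty,\qquad nh\,(\vartheta\wedge h^{2/\alpha})^{2-\alpha}\to0,
\]
for general semimartingale jumps of any index $\alpha<2$, and shows that the second condition cannot be weakened. When $\alpha\ge3/2$ this condition forces the window to be narrower than a typical increment, so the usual comparison of sums with occupation integrals is not available. Theorem \ref{th2} strengthens the conclusion to a Gaussian approximation that holds simultaneously in the level and the bandwidth. We know of no earlier necessary and sufficient condition for these estimators. Nor do we know of an earlier approximation of the second kind on a fixed time interval, even without jumps.

Section 2 lists the probabilistic tools. Section 3 describes the model and states the results, and Section 4 proves them.

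\section{Stable convergence and Gaussian approximation}

We work on a filtered space $(\Omega,\F,(\F_t)_{t\le T},P)$ satisfying the usual conditions and carrying a Brownian motion $W$. We write $E_{i}=E[\,\cdot\,|\F_{t_i}]$. The results of this section are all known.

\medskip\noindent\textbf{1) Stable convergence in law.}

The notation $Z_n\st Z$ means that $E[Yf(Z_n)]\to E[Yf(Z)]$ for all bounded $\F$-measurable $Y$ and bounded continuous $f$, where $Z$ is defined on an extension of the space. Convergence \emph{on an event} refers to those $Y$ which vanish off the event. If also $Y_n\pr Y$, then $(Y_n,Z_n)\st(Y,Z)$. We denote by $M\mathcal N(0,C)$ a variable which, given $\F$, is centered normal with covariance $C$.

\begin{lemma}[{\cite[Theorem IX.7.28]{js}}]\label{jacod}
Let $\zeta_{n,i}$ be $\F_{t_i}$-measurable random vectors with $E_{i-1}\zeta_{n,i}=0$ and $\sum_iE_{i-1}|\zeta_{n,i}|^4\pr0$. Suppose that $\sum_{t_i\le t}E_{i-1}[\zeta_{n,i}\zeta_{n,i}^\top]\pr C_t$ for each $t$, where $C$ is continuous and adapted. Suppose also that $E_{i-1}[\zeta_{n,i}\Delta_iM]=0$ for $M=W$ and for every bounded martingale $M$ orthogonal to $W$. Then $\sum_i\zeta_{n,i}\st M\mathcal N(0,C_T)$.
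\end{lemma}

\noindent\textbf{2) Martingale inequalities.}

\begin{lemma}\label{mart}
Let $(M_i,\A_i)_{0\le i\le k}$ be a martingale, $d_i=M_i-M_{i-1}$ for $i\ge1$, and $q\ge2$.

(a) $\|\sum d_i\|_q\le C_q(\sum\|d_i\|_q^2)^{1/2}$.

(b) If $E[(M_k-M_{j-1})^2|\A_j]\le B^2$ for $0\le j\le k$, where $M_{-1}=0$ and $B$ is a constant, then $\|M_k\|_q\le C_qB$.

(c) If $\lambda>0$ and $E[e^{\pm\lambda d_i}|\A_{i-1}]\le e^{\lambda^2s_i}$ with $s_i$ predictable, then
$P(|\sum d_i|>\lambda\sum s_i+y/\lambda)\le2e^{-y}$ for $y>0$.
\end{lemma}

Part (a) follows from Burkholder's inequality and (b) is the John--Nirenberg inequality; see \cite{gar}. Part (c) is Markov's inequality for the exponential supermartingale.

\medskip\noindent\textbf{3) Gaussian couplings and extremes.}

\begin{lemma}[{a consequence of \cite{kmt}}]\label{kmt}
Let $\xi_i$ be i.i.d.\ with mean $0$, variance $1$ and $Ee^{c|\xi_1|}<\infty$ for some $c>0$. For every $k\ge1$ there is a law $P_k$ of a pair $(Q,Z)$ under which $Q$ is distributed as $\xi_1+\dots+\xi_k$, $Z$ is standard normal, and $\|Q-\sqrt kZ\|_q\le C_q\log(k+1)$ for all $q$.
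\end{lemma}

\begin{lemma}[{\cite{br}, \cite[Chapters 7, 8 and 11]{llr}}]\label{extreme}
Let $\mathcal Z$ be a continuous centered stationary Gaussian process whose covariance has compact support and equals $1-\lambda t^2/2+o(t^2)$ as $t\to0$, where $\lambda>0$. Then $P(\sup_{[0,1]}|\mathcal Z|>q)\le Ce^{-q^2/2}$. If $q\to\infty$ and $A\sqrt\lambda\,e^{-q^2/2}/\pi\to\tau$, then $P(\sup_{[0,A]}|\mathcal Z|\le q)\to e^{-\tau}$.
\end{lemma}

\begin{remark}
In ordinary regression one conditions on the design and then couples the errors with Gaussian variables. Here the design points $X_{t_i}$ determine the responses, so this conditioning leaves no randomness. We shall instead condition on the noise driving the jumps and on a coarse skeleton of $W$. This almost determines the local time, and it hardly affects the squared increments.
\end{remark}

\section{Setting and main results}

Let $X$ have jump measure $\mathfrak m$ with compensator $F_t(dz)dt$, and let
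\begin{equation}\label{model}
dX_t=\mu_t\,dt+\sigma(X_t)\,dW_t+\int_{|z|\le1}z\,[\mathfrak m(dt,dz)-F_t(dz)dt]+\int_{|z|>1}z\,\mathfrak m(dt,dz),\qquad t\le T.
\end{equation}

\begin{ass}\label{a1}
The function $\sigma$ is strictly positive and locally Lipschitz on $\R$. For some $\alpha\in(0,2)$, the progressively measurable processes $\mu_t$ and
$\Lambda_t=\sup_{0<v\le1}v^{\alpha-2}\int(z^2\wedge v^2)F_t(dz)$ are locally bounded.
\end{ass}

\begin{ass}\label{a2}
The kernel $K$ is a probability density of bounded variation which vanishes outside $[-1,1]$.
\end{ass}

\begin{ass}\label{a3}
The threshold $\vartheta=\vartheta_n\le1$ satisfies $\vartheta/(\delta\log n)\to\infty$.
\end{ass}

\begin{remark}
The bound on $\Lambda$ holds if $\int(|z|^\alpha\wedge1)F_t(dz)$ is locally bounded. It also holds for stable and tempered stable jumps of index $\alpha$. The drift and the jumps may depend on the whole past, and one-sided kernels are allowed.
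\end{remark}

Lemma \ref{design} shows that $X$ has a continuous occupation density $\ell_t(x)$, that is, $\int_0^tf(X_s)ds=\int f(x)\ell_t(x)dx$. We put $\ell=\ell_T$, so that the local time is $L_X(T,x)=\sigma^2(x)\ell(x)$.

Fix an integer $p\ge0$ and set
\[
Y_i=\frac{(\Delta_iX)^2}{\delta}\one\{(\Delta_iX)^2\le\vartheta\},\qquad v_i=\frac{X_{t_{i-1}}-x}h,\qquad U(v)=(1,v,\dots,v^p)^\top .
\]
The local polynomial threshold estimator $\hat\beta=\hat\beta(x,h)$ minimizes $\sum_iK(v_i)\{Y_i-\sum_{j=0}^pb_j(X_{t_{i-1}}-x)^j\}^2$ over $(b_0,\dots,b_p)$. With $H=\mathrm{diag}(1,h,\dots,h^p)$,
\begin{equation}\label{est}
H\hat\beta=S_n^{-1}\,\frac\delta h\sum_{i=1}^nK(v_i)U(v_i)Y_i,\qquad S_n=\frac\delta h\sum_{i=1}^nK(v_i)U(v_i)U(v_i)^\top ,
\end{equation}
and we put $\hat\beta=0$ if $S_n$ is singular. The target is $\beta=(\beta_0,\dots,\beta_p)^\top$, where $\beta_j=(\sigma^2)^{(j)}(x)/j!$, and $\hat\sigma^2(x)=\hat\beta_0$. The effective sample size is $N_h(x)=\sum_iK(v_i)$, and $\hat\ell_h(x)=\delta N_h(x)/h$ estimates $\ell(x)$. The constants in the limits are
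\[
S=\int KUU^\top,\qquad \K=(\K_0,\dots,\K_p)^\top=S^{-1}UK,\qquad \Sigma=\int\K\K^\top,\qquad m_p=\int v^{p+1}\K(v)\,dv .
\]

\medskip\noindent\textbf{The limit at one level.}

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\sigma^2$ be $C^{p+1}$ near $x$, and let $h=h_n$ satisfy $nh\to\infty$ and $nh^{2p+3}=O(1)$.

(i) If
\begin{equation}\label{J}
nh\,(\vartheta\wedge h^{2/\alpha})^{2-\alpha}\to0,
\end{equation}
then, on the event $\{L_X(T,x)>0\}$,
\begin{equation}\label{clt}
\sqrt{\frac h\delta}\,\Big(H(\hat\beta-\beta)-h^{p+1}\beta_{p+1}m_p\Big)\st M\mathcal N\Big(0,\frac{2\sigma^6(x)}{L_X(T,x)}\,\Sigma\Big).
\end{equation}

(ii) Let $X=x+W+J$, where $J$ is a symmetric $\alpha$-stable L\'evy process independent of $W$. Then $L_X(T,x)>0$ a.s., and \eqref{clt} holds if and only if \eqref{J} holds.
\end{theorem}

\begin{remark}
For $p=1$, the first coordinate of \eqref{clt} is the conclusion of Theorems 1 and 2 in \cite{sw}; higher orders are stated there in a remark, without proof. If $\alpha<2/(p+2)$, then \eqref{J} follows from $nh^{2p+3}=O(1)$. This covers finite activity jumps with locally bounded intensity. For infinite activity, the last inequality in \eqref{old} alone implies \eqref{J}, so the other four conditions can be dropped.
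\end{remark}

\begin{remark}\label{rates}
Take $\vartheta=\delta\log^2n$ and $h=n^{-\phi}$. Theorem \ref{th1} applies when $1/(2p+3)\le\phi<1$ and $\phi>\alpha-1$. The rate $n^{-(p+1)/(2p+3)}$, which is the minimax rate without jumps \cite{hof}, is thus attained for $\alpha<1+1/(2p+3)$. In the local linear case this means $\alpha<6/5$. For larger $\alpha$ we obtain the rate $n^{-r}$ for every $0<r<1-\alpha/2$. This matches the exponent in \cite{jr}: for $\alpha>1$, no estimator of a constant $\sigma^2$ converges faster than $(n\log n)^{-(1-\alpha/2)}$ uniformly over L\'evy processes with bounded drift, variance and $\int(|z|^\alpha\wedge1)F(dz)$.

For $\alpha\ge3/2$, condition \eqref{J} fails whenever $h\ge\sqrt\delta$. By part (ii), the usual requirement $\delta\log(1/\delta)/h^2\to0$ therefore has to be abandoned in this range.
\end{remark}

\medskip\noindent\textbf{The limit at all levels and bandwidths.}

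We now assume in addition that $X$ can be approximated at some polynomial rate from a skeleton of $W$. The mesh of a finite partition $\Pi$ of $[0,T]$ is denoted by $|\Pi|$.

\begin{ass}\label{a4}
There are a $\sigma$-field $\mathcal H\subset\F$ and $\gamma\in(0,1]$ with the following properties. The process $W$ is a Brownian motion for $(\F_t\vee\mathcal H)$. For every $\Pi$ there is a process $X^\Pi$, measurable with respect to $\G^\Pi=\mathcal H\vee\sigma(W_t:t\in\Pi)$, such that
$\int_0^T(|X_t-X_t^\Pi|\wedge1)\,dt=O_p(|\Pi|^\gamma)$ as $|\Pi|\to0$.
\end{ass}

The usual jump diffusions satisfy this. Let $\mathfrak p$ be an $(\F_t)$-Poisson random measure with intensity $dt\,\nu(dz)$ on a mark space which is the disjoint union of $E$ and $E_1$, where $\nu(E_1)<\infty$. Let $(\tau_l,z_l)$ be its atoms with marks in $E_1$, and consider
\begin{equation}\label{sde}
\begin{split}
X_t=X_0&+\int_0^t\mu(X_s)ds+\int_0^t\sigma(X_s)dW_s+\int_0^t\!\!\int_E\psi(X_{s-},z)[\mathfrak p(ds,dz)-ds\,\nu(dz)]\\
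&+\sum_{\tau_l\le t}\iota(X_{\tau_l-},z_l)\,\psi_1(X_{\tau_l-},z_l).
\end{split}
\end{equation}
Here $\iota$ is any measurable function with values in $\{0,1\}$. By thinning, the last term includes doubly stochastic compound Poisson processes with a bounded measurable intensity $\lambda(X_{t-})$.

\begin{proposition}\label{prop}
Let $\mu$, $\sigma>0$ and each $\psi_1(\cdot,z)$ be locally Lipschitz. Suppose that for every $A$ and $|x|,|y|\le A$,
\[
|\psi(x,z)|\le C_A\bar\psi(z),\qquad|\psi(x,z)-\psi(y,z)|\le C_A\bar\psi(z)|x-y|,
\]
where $\bar\psi\le1$ and $\int_E(\bar\psi^2\wedge v^2)d\nu\le Cv^{2-\alpha}$ for $0<v\le1$. Then a solution of \eqref{sde} on $[0,T]$ satisfies Assumptions \ref{a1} and \ref{a4}, with $\gamma=1/2$.
\end{proposition}

Let $\bar\beta$ be given by \eqref{est} with $\sigma^2(X_{t_{i-1}})$ in place of $Y_i$. Thus $\bar\beta-\beta$ is the ordinary smoothing bias.

\begin{theorem}\label{th2}
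Let Assumptions \ref{a1}--\ref{a4} hold and let $0<\epsilon<1/2$. There are $c>0$, partitions $\Pi_n$ with $|\Pi_n|\to0$ and, on an extension of the space, two-sided Brownian motions $(B_n(y))_{y\in\R}$ with the following properties.

(i) $B_n$ is independent of $\G_n=\G^{\Pi_n}$, and there is a $\G_n$-measurable continuous function $\ell_n^*$ such that $P(\sup_x|\ell_n^*(x)-\ell(x)|\le n^{-c})\to1$.

(ii) Put $\mathbb G_n(x,h)=h^{-1/2}\int\K\big(\frac{y-x}h\big)dB_n(y)$. With probability tending to one, for all $h\in[n^{-1+\epsilon},n^{-\epsilon}]$ and all $x$ with $\hat\ell_h(x)\ge n^{-c}$,
\begin{equation}\label{strong}
\bigg|\sqrt{\frac{N_h(x)}2}\,\frac{H(\hat\beta-\bar\beta)}{\sigma^2(x)}-\mathbb G_n(x,h)\bigg|
\le n^{-c}+C_n\bigg(\sqrt{N_h(x)}\,\vartheta^{1-\alpha/2}+\frac{\vartheta\log n}{\delta\sqrt{N_h(x)}}\bigg),
\end{equation}
where $C_n=O_p(1)$ does not depend on $(x,h)$.
\end{theorem}

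The first term in the last bracket comes from the bias of the jumps below the threshold. The second is, up to the logarithm, the effect of a single increment just below the threshold. Both are negligible for a sequence $h=h_n$ such that, for some $\epsilon>0$,
\begin{equation}\label{U}
n^{-1+\epsilon}\le h\le n^{-\epsilon},\qquad nh\,\vartheta^{2-\alpha}\log n\to0,\qquad n\vartheta^2\log^4n/h\to0 .
\end{equation}
The choices in Remark \ref{rates} satisfy \eqref{U}, so the next two results apply for every $\alpha<2$.

\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{U} hold, let $\sigma^2$ be $C^{p+1}$ near $x$, and let $nh^{2p+3}=O(1)$. Let $\hat h$ be a function of the data such that, on $\{\ell(x)>0\}$, $\hat h/h$ converges in probability to a random variable with values in $(0,\infty)$. Compute $\hat\beta$ and $H$ with the bandwidth $\hat h$. Then, on this event,
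\[
\sqrt{\frac{N_{\hat h}(x)}2}\;\frac{H(\hat\beta-\beta)-\hat h^{p+1}\beta_{p+1}m_p}{\hat\sigma^2(x)}\st\mathcal N(0,\Sigma),
\]
and the limit is independent of $\F$.
\end{corollary}

\begin{corollary}\label{c2}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{U} hold, let $K$ be Lipschitz on $\R$, let $\sigma^2\in C^{p+1}(\R)$, and let $nh^{2p+3}\log n\to0$. Fix $0\le k\le p$ and put
\[
\D_n=\Big\{x:\hat\ell_h(x)\ge\frac1{\log n}\Big\},\qquad
\mathcal T_n(x)=\sqrt{\frac{N_h(x)}{2\Sigma_{kk}}}\;\frac{h^k(\hat\beta_k-\beta_k)}{\hat\sigma^2(x)},\qquad
\lambda_k=\frac{\int(\K_k')^2}{\int\K_k^2}.
\]
Then, with $|\D_n|$ the Lebesgue measure of $\D_n$,
\[
\frac12\sup_{x\in\D_n}\mathcal T_n(x)^2-\log\frac{\sqrt{\lambda_k}\,|\D_n|}{\pi h}\st\mathsf G,
\]
where $\mathsf G$ is independent of $\F$ and $P(\mathsf G\le z)=\exp(-e^{-z})$.
\end{corollary}

\begin{remark}
The bandwidth recommended in \cite{sw} is proportional to $(\delta/\hat\ell_h(x))^{1/5}$. It remains random in the limit, so a theorem for deterministic bandwidths does not cover it. Corollary \ref{c1} does.
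\end{remark}

\begin{remark}
Let $q_n^2=2z+2\log(\sqrt{\lambda_0}|\D_n|/(\pi h))$. By Corollary \ref{c2}, the band
\[
\hat\sigma^2(x)\Big(1\pm q_n\sqrt{2\Sigma_{00}/N_h(x)}\Big),\qquad x\in\D_n,
\]
contains $\sigma^2$ with probability tending to $\exp(-e^{-z})$. It is computed from the data alone and requires no stationarity or recurrence. The proof shows that $\D_n$ exhausts the visited set $\{\ell>0\}$.
\end{remark}

\section{The proof of main results}

We take $T=1$, so that $\delta=1/n$; another value of $T$ changes only constants. Throughout, $n$ is large, $C$ and $c$ are positive constants which may change, and
\[
a=\sigma^2,\qquad u=\sqrt\vartheta,\qquad w_i=\Delta_iW/\sqrt\delta,\qquad\xi_i=(w_i^2-1)/\sqrt2,\qquad N(I)=\sum_{i=1}^n\one_I(X_{t_{i-1}}).
\]
We abbreviate ``with probability tending to one'' to w.h.p. For quantities depending on parameters, $A=o_*(B)$ means that for some $c>0$, w.h.p.\ $|A|\le n^{-c}B$ for all values of the parameters. We often use the following union bound. If at most $n^C$ variables have $L^q$ norms bounded by $C_qn^{-c}$ for every $q$, with $c$ independent of $q$, then they are $o_*(1)$.

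We pass from intervals to kernels as follows. Let $\mathcal M(g)=\sum_ic_ig(x_i)+\int g\,dB$, where the sum is finite, $B$ is continuous and $\int g\,dB=-\int B\,dg$. If $g$ vanishes outside a bounded interval $I_0$ and has total variation $\mathrm{TV}(g)$, then
\begin{equation}\label{bv}
|\mathcal M(g)|\le\mathrm{TV}(g)\sup\{|\mathcal M(\one_I)|:I\subset I_0\text{ an interval}\}.
\end{equation}
To see this, write $g$ on $I_0$ as the difference of its positive and negative variations, and write each of these as the integral of the indicators of its level sets.

Call (B) the stronger form of Assumption \ref{a1} in which $\sigma$ is globally Lipschitz and $\sigma,1/\sigma,\mu,\Lambda$ are bounded. Under Assumption \ref{a1} there are stopping times $T_k$, with $P(T_k\ge1)\to1$, such that $|\mu_t|,\Lambda_t,|X_{t-}|\le k$ on $(0,T_k]$. Let $\sigma_k$ be $\sigma$ composed with the projection onto $[-k,k]$. The process which equals $X$ on $[0,T_k]$ and solves $dX=\sigma_k(X)dW$ afterwards satisfies (B). No exponent below depends on $k$, so it suffices to prove Lemmas \ref{design} and \ref{unifrem} and Theorem \ref{th1} under (B).

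Under (B) we have $E[|X_t-X_s|^2\wedge1|\F_s]\le C(t-s)$ and, for $0<v\le1$,
\begin{equation}\label{tails}
\int_{|z|\le v}z^2F_t(dz)\le Cv^{2-\alpha},\quad F_t(|z|>v)\le Cv^{-\alpha},\quad\int_{v<|z|\le1}|z|F_t(dz)\le C\Big(v^{1-\alpha}+\log\frac2v\Big).
\end{equation}
The last bound follows from the second by dyadic summation. Put $\bar\alpha=\alpha\vee\frac32$ and $\kappa=1-\bar\alpha/2\in(0,\frac14]$. Then \eqref{tails} also holds with $\bar\alpha$ in place of $\alpha$ and without the logarithm.

The first three lemmas control the design at scales below $\sqrt\delta$. The first freezes the coefficient at the end point, as in the classical parametrix method. The next two are in the spirit of the local time approximations for partial sums of linear processes in \cite{wp,duf}.

\begin{lemma}\label{dens}
Assume (B). Let $0\le s<t\le1$ and let $f$ be a bounded integrable Borel function. Then
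\begin{equation}\label{d1}
E\big[|f(X_t)|\,\big|\F_s\big]\le C(t-s)^{-1/2}\|f\|_1 .
\end{equation}
If moreover $\int f=0$ and $f$ vanishes outside an interval of length $\rho$, then
\begin{equation}\label{d2}
\big|E[f(X_t)|\F_s]\big|\le C\rho^\kappa(t-s)^{-3/4}\|f\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=P(\cdot|A)$, where $A\in\F_s$ and $P(A)>0$. It suffices to prove the bounds for $E_Q$, with constants independent of $A$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density. For $y\in\R$, $\eta\in(0,1]$ and $r\le t$, put $\Phi(r,x)=\varphi_{a(y)(t-r+\eta)}(x-y)$. This function and its derivatives are bounded, so It\^o's formula gives, for $s\le s'\le t$,
\begin{equation}\label{ito}
E_Q\Phi(t,X_t)=E_Q\Phi(s',X_{s'})+\int_{s'}^tE_Q\Gamma_r\,dr,
\end{equation}
where, with derivatives evaluated at $(r,X_r)$,
\[
\Gamma_r=\tfrac12(a(X_r)-a(y))\Phi_{xx}+\mu_r\Phi_x+\int\big[\Phi(r,X_r+z)-\Phi(r,X_r)-z\one_{\{|z|\le1\}}\Phi_x\big]F_r(dz).
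\]
Put $v=(t-r+\eta)^{1/2}$, $d=|X_r-y|$ and $w=1\wedge\frac{v+d}2$. We have
$|\partial_x^k\Phi(r,x)|\le Cv^{-1}(v+|x-y|)^{-k}$ for $k=0,1,2$. Since $a$ is Lipschitz, the first two terms of $\Gamma_r$ are bounded by $Cv^{-1}w^{-1}$. For $|z|\le w$ we have $v+|X_r+z-y|\ge w$, so Taylor's formula bounds the integrand by $Cv^{-1}w^{-2}z^2$. For $|z|>w$ it is bounded by $Cv^{-1}(1+w^{-1}|z|\one_{\{|z|\le1\}})$. Hence \eqref{tails} gives
\begin{equation}\label{gam}
|\Gamma_r|\le Cv^{-1}w^{-\bar\alpha}\le Cv^{-1}\big(1+(v+d)^{-\bar\alpha}\big).
\end{equation}

For $\lambda\ge1$ define the finite number
\[
M=\sup_{s<r\le1,\ y\in\R}e^{-\lambda(r-s)}(r-s)^{1/2}\,\eta^{-1/2}\,Q(|X_r-y|\le\sqrt\eta).
\]
Since $v\ge\sqrt\eta$ and $\bar\alpha>1$, we have $\sqrt\eta\sum_{k\ge0}(v+k\sqrt\eta)^{-\bar\alpha}\le Cv^{1-\bar\alpha}$. Cutting the line into intervals of length $\sqrt\eta$, we deduce from \eqref{gam} that
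\begin{equation}\label{gam2}
E_Q|\Gamma_r|\le C(t-r)^{-1/2}+CMe^{\lambda(r-s)}(t-r)^{\kappa-1}(r-s)^{-1/2}.
\end{equation}
Now $\Phi(t,x)\ge c\eta^{-1/2}$ for $|x-y|\le\sqrt\eta$, and $\Phi(s,\cdot)\le C(t-s)^{-1/2}$. Use \eqref{ito} with $s'=s$, multiply by $e^{-\lambda(t-s)}(t-s)^{1/2}$, and bound $e^{-\lambda(t-r)}$ by $(\lambda(t-r))^{-\kappa/2}$. Taking the supremum over $t$ and $y$ gives $M\le C+C\lambda^{-\kappa/2}M$. For a large fixed $\lambda$ this yields $M\le C$, uniformly in $\eta$. So $X_t$ has under $Q$ a density $p_t\le C(t-s)^{-1/2}$, which proves \eqref{d1}.

If $t-s<2\rho$, then \eqref{d2} follows from \eqref{d1}, because $\kappa\le1/4$. Otherwise use \eqref{ito} and \eqref{gam2} with $s'=t-\rho$, and let $\eta\to0$. At every Lebesgue point $y$ of $p_t$ we get
\[
|p_t(y)-\tilde p(y)|\le C\rho^\kappa(t-s)^{-1/2},\qquad\text{where }\tilde p(y)=\int\varphi_{a(y)\rho}(x-y)\,p_{t-\rho}(x)\,dx .
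\]
For $|y-y'|\le\rho$, the densities of $\mathcal N(y,a(y)\rho)$ and $\mathcal N(y',a(y')\rho)$ are at $L^1$ distance at most $C\sqrt\rho$. Thus $|\tilde p(y)-\tilde p(y')|\le C\sqrt\rho\,(t-s)^{-1/2}$. On the support of $f$, the density $p_t$ is therefore a.e.\ within $C\rho^\kappa(t-s)^{-1/2}$ of a constant. Since $\int f=0$, this proves \eqref{d2}.
\end{proof}

\begin{lemma}\label{zero}
Assume (B), let $f$ be as in \eqref{d2}, and put $D=\rho^\kappa\|f\|_1+\delta\|f\|_\infty$. For $k\le n$ and $q\ge2$,
\[
\Big\|\delta\sum_{i=0}^kf(X_{t_i})\Big\|_q\le C_q\big(D+\sqrt{D\|f\|_1}\big).
\]
\end{lemma}

\begin{proof}
Put $f_i=\delta f(X_{t_i})$ and $V_j=E_j\sum_{j<i\le k}f_i$. Lemma \ref{dens} gives $|f_j|+|V_j|\le CD$ and $E_j\sum_{i>j}|f_i|\le C\|f\|_1$. Therefore
\begin{equation}\label{square}
E_j\Big(\sum_{j<i\le k}f_i\Big)^2=E_j\sum_{j<i\le k}f_i(f_i+2V_i)\le CD\|f\|_1 .
\end{equation}
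The martingale $M_j=\sum_{i\le j}f_i+V_j$ has $|M_j-M_{j-1}|\le CD$ for $j\ge0$, and $E_j(M_k-M_j)^2\le CD\|f\|_1$. Apply Lemma \ref{mart}(b).
\end{proof}

Let $k_\rho(y)=\rho^{-1}(1-|y|/\rho)_+$ and $\ell^\rho_t(x)=\int_0^tk_\rho(X_s-x)ds$. For $\rho\le1$,
\begin{equation}\label{lip}
|k_\rho(y)-k_\rho(y')|\le\rho^{-2}(|y-y'|\wedge1).
\end{equation}

\begin{lemma}\label{design}
Let Assumption \ref{a1} hold, and let $g$ be a function of bounded variation which vanishes outside $[-1,1]$.

(i) $X$ has an adapted, jointly continuous occupation density $\ell_t(x)$. Almost surely, $|\ell_t(x)-\ell_t(y)|\le C(\omega)|x-y|^{\kappa/9}$ for all $t,x,y$.

(ii) If $h\to0$ and $nh\to\infty$, then $(nh)^{-1}\sum_{i\le nt}g(v_i)\pr\ell_t(x)\int g$ for all $t$ and $x$.

(iii) Let $0<\epsilon<1/2$, $b=n^{-1+\epsilon/4}$ and $I_j=[jb,(j+1)b)$. Uniformly in $j\in\mathbb Z$, $x\in\R$ and $h\in[n^{-1+\epsilon},n^{-\epsilon}]$,
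\[
\frac{N(I_j)}{nb}=\ell(jb)+o_*(1),\qquad\frac1{nh}\sum_{i=1}^ng(v_i)=\ell(x)\int g+o_*(1).
\]
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{zero} to $f=(k_{2^{-j-1}}-k_{2^{-j}})(\cdot-x)$ and let $n\to\infty$. By Fatou's lemma, $\ell_t^{2^{-j-1}}(x)-\ell_t^{2^{-j}}(x)$ has $L^q$ norm at most $C_q2^{-j\kappa/2}$. This difference is $C4^j$-Lipschitz in $(t,x)$. Since the path is bounded, it vanishes for $|x|>j$ once $j$ is large. Use Markov's inequality with large $q$ on a grid of mesh $8^{-j}$ in $[0,1]\times[-j,j]$, and then the Borel--Cantelli lemma. The supremum of the difference is a.s.\ $O(2^{-j\kappa/3})$. So $\ell^{2^{-j}}$ converges uniformly at this rate, and its limit is a continuous occupation density. Finally,
$|\ell_t(x)-\ell_t(y)|\le C(\omega)2^{-j\kappa/3}+4^j|x-y|$, and we choose $2^{-j}$ of order $|x-y|^{1/3}\wedge1$.

(ii) Put $\rho=h\vee n^{-1/8}$ and $f=h^{-1}g((\cdot-x)/h)-k_\rho(\cdot-x)\int g$. Lemma \ref{zero} gives
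\begin{equation}\label{e1}
\Big\|\delta\sum_{i\le nt}f(X_{t_{i-1}})\Big\|_q\le C_q\big(\rho^\kappa+(nh)^{-1}\big)^{1/2}.
\end{equation}
Also $\sum_i\int_{t_{i-1}}^{t_i}(|X_s-X_{t_{i-1}}|\wedge1)ds=O_p(n^{-1/2})$. By \eqref{lip} and (i),
\begin{equation}\label{e2}
\sup_{t,x}\Big|\delta\sum_{i\le nt}k_\rho(X_{t_{i-1}}-x)-\ell_t(x)\Big|=O_p(n^{-1/4}+\rho^{\kappa/9}).
\end{equation}
These two bounds prove (ii).

(iii) Use \eqref{e1} and \eqref{e2} with $g=\one_{[0,1)}$, $h=b$ and $x=jb$, and take a union bound over $|j|\le n^2$. W.h.p., $N(I_j)=\ell(jb)=0$ for all other $j$. This proves the first claim. An interval $I\subset[x-h,x+h]$ consists of whole bins $I_j$ and parts of at most two more, and $b/h\le n^{-3\epsilon/4}$. With (i), this gives $N(I)=n\ell(x)|I|+o_*(nh)$. The second claim now follows from \eqref{bv}.
\end{proof}

The next two lemmas deal with the jumps. The product of the Brownian increment and the small jumps has to be treated as a martingale difference, because its absolute value is too large when $\alpha>1$.

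\begin{lemma}\label{rem}
Assume (B) and Assumption \ref{a3}. Put $G_i=\sigma(X_{t_{i-1}})\Delta_iW$ and
\[
R_i=(Y_i-G_i^2/\delta)\one\{|G_i|\le u/2\},\qquad e_n=u^{2-\alpha}+\sqrt\delta\log n.
\]
Then w.h.p.\ $Y_i=a(X_{t_{i-1}})(1+\sqrt2\xi_i)+R_i$ for all $i$. Moreover:

(a) $|R_i|\le nu^2$, $\ E_{i-1}R_i^2\le Cnu^{4-\alpha}$, and $P(|\Delta_iX|>u\,|\F_{t_{i-1}})\le C\delta u^{-\alpha}$.

(b) There are martingale differences $R_i'$ with $E_{i-1}R_i'^2\le Cu^{2-\alpha}$ and $E_{i-1}|R_i-R_i'|\le Ce_n$.
\end{lemma}

\begin{proof}
By Assumption \ref{a3}, $P(|G_i|>u/2\,|\F_{t_{i-1}})\le n^{-2}$, which gives the first claim. We now drop the index $i$, and all expectations are conditional on $\F_{t_{i-1}}$.

Let $A$ be the event that $X$ has a jump of absolute size greater than $u$ in $(t_{i-1},t_i]$. Off $A$ we have $\Delta_iX=G+V$, with $V=D+M+\tilde J$. Here $\tilde J$ is the compensated sum of the jumps of absolute size at most $u$, and
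\[
D=\int_{t_{i-1}}^{t_i}\Big(\mu_s-\int_{u<|z|\le1}zF_s(dz)\Big)ds,\qquad M=\int_{t_{i-1}}^{t_i}(\sigma(X_s)-\sigma(X_{t_{i-1}}))dW_s .
\]
By \eqref{tails} and $\sqrt\delta\le u$,
\[
|D|\le C\sqrt\delta\,e_n,\qquad EM^2\le C\delta^2,\qquad E\tilde J^2\le C\delta u^{2-\alpha},\qquad P(A)\le C\delta u^{-\alpha}.
\]
Since $\alpha>0$, we have $e_n^2\le Cu^{2-\alpha}$, and so $EV^2\le C\delta u^{2-\alpha}$. Chebyshev's inequality now gives the last bound in (a).

Suppose that $|G|\le u/2$. If $|V|\le u/2$, then $\delta Y$ and $(G+V)^2$ both lie in $[0,u^2]$, and they are equal off $A$. If $|V|>u/2$, they both lie in $[0,4V^2]$. In all cases $\delta|R|\le u^2$. It follows that
\[
\delta|R|\le2u|V|+u^2\one_A,\qquad|\delta R-2G\tilde J|\le2|G||D+M|+5V^2+u^2\one_A .
\]
The first inequality completes (a).

For (b) take $R'=2G\tilde J/\delta$. A continuous martingale and a purely discontinuous one have zero bracket. Integration by parts therefore writes $\Delta_iW\,\tilde J$ as a sum of two stochastic integrals, each centered with variance at most $C\delta^2u^{2-\alpha}$. This gives the claims on $R'$. The second inequality above bounds $E[|R-R'|;|G|\le u/2]$ by $Ce_n$. Finally, $E[|R'|;|G|>u/2]\le C/n$ by the Cauchy--Schwarz inequality.
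\end{proof}

\begin{lemma}\label{unifrem}
Under Assumptions \ref{a1} and \ref{a3}, uniformly over all intervals $I$,
\[
\Big|\sum_{i=1}^n\one_I(X_{t_{i-1}})\big(Y_i-a(X_{t_{i-1}})w_i^2\big)\Big|\le O_p(1)\,\big(N(I)e_n+n\vartheta\log n\big).
\]
\end{lemma}

\begin{proof}
Assume (B). By Lemma \ref{rem} we may replace $Y_i-a(X_{t_{i-1}})w_i^2$ by $R_i$, and $|E_{i-1}R_i|\le Ce_n$. Cut $[-n,n)$ into cells of length $n^{-4}$. For each of the $O(n^{10})$ intervals $I$ formed by cells, apply Lemma \ref{mart}(c) with
\[
d_i=\one_I(X_{t_{i-1}})(R_i-E_{i-1}R_i),\quad s_i=\one_I(X_{t_{i-1}})E_{i-1}R_i^2,\quad\lambda=(2n\vartheta)^{-1},\quad y=11\log n .
\]
This is allowed because $|\lambda d_i|\le1$. Since $\lambda\sum s_i\le CN(I)u^{2-\alpha}$, the claim holds for these intervals. By \eqref{d1}, the probability that two observations fall in the same cell is $O(n^2\cdot n^{1/2}\cdot n^{-4})$. W.h.p.\ all observations lie in $[-n,n)$. An arbitrary interval then adds at most two terms, each bounded by $n\vartheta$.
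\end{proof}

\subsection{The proof of Theorem \ref{th1}}

Assume (B) and put $u_0=n^{-1/2}\log n$. By \eqref{d1} and $nh\to\infty$,
\begin{equation}\label{count}
EN([x-h,x+h])\le Cnh .
\end{equation}

\noindent\textbf{First step: lowering the threshold.}
We show that under \eqref{J} one may assume $nhu^{4-2\alpha}\to0$. The reason is that large jumps miss the window, as they do for spot volatility in \cite[Section 13.3]{jp}. Let $A_n\to\infty$ so slowly that \eqref{J} still holds after multiplication by $A_n^4$. Put $u'=u\wedge(A_nh^{1/\alpha}\vee u_0)$. The threshold $u'^2$ satisfies Assumption \ref{a3}.

If $u'<u$, then $u'\ge A_nh^{1/\alpha}$. By \eqref{count} and Lemma \ref{rem}(a), the estimators based on $u$ and $u'$ then differ with probability at most $Chu'^{-\alpha}\le CA_n^{-\alpha}\to0$.

It remains to check that $nhu'^{4-2\alpha}\to0$. If $u'\le A_nh^{1/\alpha}$, then $u'\le A_n(u\wedge h^{1/\alpha})$, and the choice of $A_n$ applies. Otherwise $u'\le u_0$ and $h\le u'^\alpha$, so that $nhu'^{4-2\alpha}\le nu_0^{4-\alpha}\to0$.

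\medskip\noindent\textbf{Second step: the stable limit.}
We now have $\sqrt{nh}\,e_n\to0$, since $h=O(n^{-1/(2p+3)})$. Put $g=KU$. By Lemma \ref{rem}(b) and \eqref{count},
\[
E\Big|(nh)^{-1/2}\sum_ig(v_i)R_i\Big|\le Cu^{1-\alpha/2}+C\sqrt{nh}\,e_n\to0 .
\]
The martingale $(nh)^{-1/2}\sum_ig(v_i)(a(X_{t_{i-1}})-a(x))\xi_i$ has $L^2$ norm $O(h)$.

Apply Lemma \ref{jacod} to $\zeta_{n,i}=(nh)^{-1/2}g(v_i)\xi_i$. Lemma \ref{design}(ii) gives $C_t=\ell_t(x)\int gg^\top$, and the sum of the fourth moments is $O_p(1/(nh))$. By symmetry, $E_{i-1}[\xi_i\Delta_iW]=0$. Since $\xi_i$ is a stochastic integral with respect to $W$, also $E_{i-1}[\xi_i\Delta_iM]=0$ for bounded $M$ orthogonal to $W$. Hence
\begin{equation}\label{num}
(nh)^{-1/2}\sum_ig(v_i)\big(Y_i-a(X_{t_{i-1}})\big)\st M\mathcal N\Big(0,2a(x)^2\ell(x)\int gg^\top\Big).
\end{equation}
By Lemma \ref{design}(ii), $S_n\pr\ell(x)S$, and $S$ is positive definite. So on $\{\ell(x)>0\}$,
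\[
\sqrt{nh}\,H(\hat\beta-\bar\beta)\st M\mathcal N(0,2a(x)^2\Sigma/\ell(x)).
\]

\noindent\textbf{Third step: the bias.}
Uniformly for $|v_i|\le1$, Taylor's formula gives
$a(X_{t_{i-1}})=U(v_i)^\top H\beta+h^{p+1}(\beta_{p+1}v_i^{p+1}+o(1))$. By Lemma \ref{design}, on $\{\ell(x)>0\}$,
\begin{equation}\label{bias}
H(\bar\beta-\beta)=h^{p+1}\big(\beta_{p+1}m_p+o_p(1)\big).
\end{equation}
Since $nh^{2p+3}=O(1)$, part (i) follows.

\medskip\noindent\textbf{Fourth step: necessity.}
Let $X=x+W+J$, with the filtration generated by $W$ and $J$. Then (B) holds. The density of $X_s$ is continuous, is bounded by $Cs^{-1/2}$, and equals $E\varphi_s(J_s)\ge cs^{-1/2}$ at $x$. By \eqref{d1}, $E\ell_t^\rho(x)^2\le Ct$. Letting $\rho\to0$ gives $E\ell_t(x)\ge c\sqrt t$ and $E\ell_t(x)^2\le Ct$. So $P(\ell_t(x)>0)\ge c$ for all $t>0$, and Blumenthal's zero--one law gives $\ell(x)>0$ a.s.

Put $\Theta_n(u)=(nh)^{-1/2}\sum_iK(v_i)(Y_i-1)$, which is nondecreasing in $u$. W.h.p.\ it is the first coordinate of $\sqrt{nh}\,S_nH(\hat\beta-\beta)$. Thus \eqref{clt} implies that $\Theta_n(u)$ converges in law to the symmetric variable $\Theta=M\mathcal N(0,2\ell(x)\int K^2)$.

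Suppose that \eqref{J} fails. Put $u_1=u\wedge h^{1/\alpha}$ and $u_2=u\wedge u_0$. Along a subsequence, $nhu_1^{4-2\alpha}\ge c$, and $nhu_2^{4-2\alpha}$ either stays bounded away from zero or tends to zero. In both cases we show that w.h.p.
\begin{equation}\label{shift}
\Theta_n(u)\ge\Theta_n'+D_n,\qquad\text{where }\Theta_n'\Rightarrow\Theta,\quad D_n\ge0,\quad P(D_n\ge c)\ge c .
\end{equation}
This gives $\liminf E\arctan\Theta_n(u)>0=E\arctan\Theta$, so \eqref{clt} fails. We use that $P(|J_\delta|>v)\sim c_\alpha\delta v^{-\alpha}$ when $v/\delta^{1/\alpha}\to\infty$.

\emph{Case 1: $nhu_2^{4-2\alpha}\ge c$.} Form the $R_i$ with $u_2$ in place of $u$. They are identically distributed and independent of the past, and $ER_1^2\le Cnu_0^{4-\alpha}\to0$. So w.h.p.\ $\Theta_n(u_2)=\Theta_n'+D_n$, where $\Theta_n'\Rightarrow\Theta$ and $D_n=\sqrt{nh}\,\hat\ell_h(x)ER_1$. Splitting according to whether $|J_\delta|\le u_2/2$, and using symmetry for the cross term, we get
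\[
\delta ER_1\ge\tfrac12E[J_\delta^2;|J_\delta|\le u_2/2]-\delta P(|J_\delta|>u_2/2)\ge c\delta u_2^{2-\alpha}-C\delta^2u_2^{-\alpha}.
\]
Since $\delta/u_2^2\to0$, we have $ER_1\ge cu_2^{2-\alpha}$, and \eqref{shift} follows.

\emph{Case 2: $nhu_2^{4-2\alpha}\to0$.} Now $\Theta_n'=\Theta_n(u_2)\Rightarrow\Theta$ by \eqref{num}, and $u_1/u_2\to\infty$. Therefore
\[
D_n=\Theta_n(u)-\Theta_n(u_2)\ge\frac{nu_1^2}{4\sqrt{nh}}\,Q_n,\qquad Q_n=\sum_iK(v_i)\one\{u_1/2<|\Delta_iX|\le u_1\}.
\]
Each indicator is independent of the past and has mean of exact order $\delta u_1^{-\alpha}$. Fatou's lemma gives $E\hat\ell_h(x)\ge c$, while \eqref{d1} and the identity in \eqref{square} give $E\hat\ell_h(x)^2\le C$. Since $hu_1^{-\alpha}\ge1$, it follows that $EQ_n\ge chu_1^{-\alpha}$ and $EQ_n^2\le C(hu_1^{-\alpha})^2$. By the Paley--Zygmund inequality, $D_n\ge c\sqrt{nh}\,u_1^{2-\alpha}$ with probability bounded away from zero. This proves \eqref{shift}, and with it part (ii). \qed

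\subsection{The proof of Theorem \ref{th2}}

\noindent\textbf{First step: predicting the design.}
Split $\{1,\dots,n\}$ into consecutive blocks of $\lceil n^{1-\epsilon/4}\rceil$ indices, the last one possibly shorter. Let $\Pi_n$ consist of $0$ and the end times of the blocks. There are at most $2n^{\epsilon/4}$ blocks, and $|\Pi_n|\le2n^{-\epsilon/4}$. With $\rho=n^{-\gamma\epsilon/16}$, put
\[
\ell_n^*(x)=\int_0^1k_\rho(X_t^{\Pi_n}-x)\,dt .
\]
By \eqref{lip}, Assumption \ref{a4} and Lemma \ref{design}(i), $\sup_x|\ell_n^*-\ell|=O_p(n^{-\gamma\epsilon/8}+\rho^{\kappa/9})=o_*(1)$.

Take the bins $I_j$ of Lemma \ref{design}(iii) with $|j|\le n^2$; they cover $[-n,n]$. Put $n_j=N(I_j)$ and $n_j^*=\lfloor nb\,\ell_n^*(jb)\rfloor+1$. The numbers $n_j^*\le n$ are $\G_n$-measurable. Since $nb=n^{\epsilon/4}$,
\begin{equation}\label{pred}
n_j^*=nb\,\ell(jb)+o_*(nb),\qquad n_j-n_j^*=o_*(nb).
\end{equation}
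Define $j(i)\in\mathbb Z$ by $X_{t_{i-1}}\in I_{j(i)}$. Call a set $\cR$ of consecutive integers in $[-n^2,n^2]$ a \emph{run}, and put $s(\cR)=(nb\,\#\cR\vee n^\epsilon)^{1/2}$. There are $O(n^4)$ runs.

\medskip\noindent\textbf{Second step: errors independent of the skeleton.}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ standard normal variables independent of $\F$, and put
\[
\A_i=\G_n\vee\F_{t_{i\wedge n}}\vee\sigma(\zeta_1,\dots,\zeta_i).
\]
We use a discrete form of the Brownian bridge decomposition. For $i\le n$, let $r_i$ be the number of indices $i'\ge i$ in the block of $i$, and let $\bar w_i$ be the average of $w_{i'}$ over these indices. Define
\[
\tilde w_i=w_i-\bar w_i+\zeta_i/\sqrt{r_i}\quad(i\le n),\qquad\tilde w_i=\zeta_i\quad(i>n),\qquad\tilde\xi_i=(\tilde w_i^2-1)/\sqrt2 .
\]
For $i\le n$, the field $\A_{i-1}$ is generated by $\F_{t_{i-1}}\vee\mathcal H$, the earlier $\zeta$'s, $\bar w_i$, and the sums of $w$ over the later blocks. By Assumption \ref{a4} and Gaussian orthogonality, $w_i-\bar w_i$ is independent of this field, with law $\mathcal N(0,1-1/r_i)$. So every $\tilde w_i$ is standard normal, $\A_i$-measurable and independent of $\A_{i-1}$.

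For $i\le n$, the difference $d_i=w_i^2-\tilde w_i^2$ satisfies
\[
\|d_i\|_q\le C_qr_i^{-1/2},\qquad E[d_i|\A_{i-1}]=\bar w_i^2-1/r_i,\qquad\|\bar w_i^2-1/r_i\|_q\le C_q/r_i .
\]
Also $\sum_i1/r_i\le Cn^{\epsilon/4}\log n$, and $j(i)$ is $\A_{i-1}$-measurable. By Lemma \ref{mart}(a), the sum $\sum_{i\le n}\one\{j(i)\in\cR\}d_i$ has $L^q$ norm at most $C_qn^{\epsilon/4}\log n$. Since $s(\cR)\ge n^{\epsilon/2}$, the union bound gives
\begin{equation}\label{s1}
\sum_{i\le n}\one\{j(i)\in\cR\}(\xi_i-\tilde\xi_i)=o_*(s(\cR)).
\end{equation}

\noindent\textbf{Third step: independent sums in the bins.}
This step uses Doob's optional skipping, a discrete analogue of Knight's theorem. Extend the sequence $j(i)$ beyond $i=n$ by a fixed list in which every $j$ with $|j|\le n^2$ occurs $n$ times. Put
\[
e_{ij}=\one\big\{j(i)=j,\ \#\{i'\le i:j(i')=j\}\le n_j^*\big\},\qquad Q_j=\sum_ie_{ij}\tilde\xi_i .
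\]
The $e_{ij}$ are $\A_{i-1}$-measurable and $\sum_ie_{ij}=n_j^*$. For each $i$, at most one of them is nonzero.

Let $\chi$ be the characteristic function of $\xi_1$, which has no zero. Given real numbers $y_j$, put $\theta_i=\sum_jy_je_{ij}$. The products $\prod_{i\le k}e^{\mathrm i\theta_i\tilde\xi_i}/\chi(\theta_i)$ form a bounded martingale. The final denominator is $\prod_j\chi(y_j)^{n_j^*}$, which is $\G_n$-measurable. Hence
\[
E\Big[\exp\Big(\mathrm i\sum_jy_jQ_j\Big)\Big|\G_n\Big]=\prod_j\chi(y_j)^{n_j^*}.
\]
Given $\G_n$, the $Q_j$ are thus independent, and $Q_j$ has the law of $\xi_1+\dots+\xi_k$ with $k=n_j^*$.

For a run $\cR$, we have $\sum_{i\le n}\one\{j(i)\in\cR\}\tilde\xi_i-\sum_{j\in\cR}Q_j=\sum_ic_i\tilde\xi_i$, where the $c_i\in\{0,\pm1\}$ are predictable and $\sum_ic_i^2=\sum_{j\in\cR}|n_j-n_j^*|$. By \eqref{pred} there is $c'\in(0,\epsilon/2)$ such that, w.h.p., $\sum_ic_i^2\le n^{-2c'}s(\cR)^2$ for all runs. Moreover $Ee^{\lambda\xi_1}\le e^{\lambda^2}$ for $|\lambda|\le1/3$. Lemma \ref{mart}(c), with $\lambda=n^{c'}/s(\cR)$ and $y=5\log n$, gives
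\begin{equation}\label{s2}
\sum_{i\le n}\one\{j(i)\in\cR\}\tilde\xi_i=\sum_{j\in\cR}Q_j+o_*(s(\cR)).
\end{equation}

\noindent\textbf{Fourth step: the white noise.}
Using further independent uniform variables, draw $Z_j$ from the conditional law of $Z$ given $Q=Q_j$ under the law $P_{n_j^*}$ of Lemma \ref{kmt}. Given $\G_n$, the pairs $(Q_j,Z_j)$ are independent with laws $P_{n_j^*}$. In particular, the $Z_j$ are i.i.d.\ standard normal and independent of $\G_n$. The differences $Q_j-\sqrt{n_j^*}Z_j$ are conditionally independent and centered. By Lemma \ref{mart}(a), their sum over $\cR$ has $L^q$ norm at most $C_q\sqrt{\#\cR}\log n\le C_qn^{-\epsilon/8}s(\cR)\log n$. So
\begin{equation}\label{s3}
\sum_{j\in\cR}Q_j=\sum_{j\in\cR}\sqrt{n_j^*}\,Z_j+o_*(s(\cR)).
\end{equation}
Let $B_n$ have the increment $\sqrt b\,Z_j$ over $I_j$. Complete it by independent Brownian bridges inside the bins and by independent Brownian motions outside their union. Then $B_n$ is a two-sided Brownian motion independent of $\G_n$, and (i) is proved. We write $B_n(I)$ for its increment over $I$.

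Let $j_0=\min\cR$. Conditional Gaussian tail bounds show that, w.h.p., for all runs,
\[
\Big|\sum_{j\in\cR}Z_j\Big|\le4\sqrt{\#\cR\log n},\qquad
\Big|\sum_{j\in\cR}\Big(\sqrt{n_j^*}-\sqrt{n_{j_0}^*}\Big)Z_j\Big|\le4\Big(\log n\sum_{j\in\cR}|n_j^*-n_{j_0}^*|\Big)^{1/2}.
\]
From now on let $|x|\le n-1$ and $h\in[n^{-1+\epsilon},n^{-\epsilon}]$. If the bins of $\cR$ lie in $[x-h,x+h]$, then $s(\cR)^2\le2nh$. By \eqref{pred} and Lemma \ref{design}(i), also $n_j^*=nb(\ell(x)+o_*(1))$ for $j\in\cR$. Therefore
\begin{equation}\label{s4}
\sum_{j\in\cR}\sqrt{n_j^*}\,Z_j=\sqrt{n\ell(x)}\sum_{j\in\cR}B_n(I_j)+o_*(\sqrt{nh}).
\end{equation}
A part of one bin contributes at most $\max_jn_j\max_i|\xi_i|=O_p(n^{\epsilon/4}\log n)$ to a sum of the $\xi_i$. It contributes $O_p(\sqrt{b\log n})$ to an increment of $B_n$, uniformly over the bins. Combining \eqref{s1}--\eqref{s4}, we obtain, uniformly in $x$, $h$ and intervals $I\subset[x-h,x+h]$,
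\begin{equation}\label{key}
\sum_{i=1}^n\one_I(X_{t_{i-1}})\xi_i=\sqrt{n\ell(x)}\,B_n(I)+o_*(\sqrt{nh}),\qquad B_n(I)=O_p(\sqrt{h\log n}).
\end{equation}

\noindent\textbf{Fifth step: the estimator.}
Choose $c\le\epsilon/4$ so small that the $o_*$ bounds in \eqref{key}, in Lemma \ref{design}(iii) and for $\ell_n^*-\ell$ hold with the exponent $4c$. Consider the pairs $(x,h)$ with $\hat\ell=\hat\ell_h(x)\ge n^{-c}$, and write $N=N_h(x)=nh\hat\ell$. All these $x$ lie within distance one of the range of $X$. So w.h.p.\ $|x|\le n-1$, and on their windows $a$ is Lipschitz and bounded below, with random constants. By Lemma \ref{design}(iii), w.h.p.\ and uniformly,
\begin{equation}\label{ratio}
\ell(x)/\hat\ell=1+O(n^{-3c}),\qquad S_n/\hat\ell=S+O(n^{-3c}),\qquad N([x-h,x+h])\le3N .
\end{equation}
With $g=KU$, formula \eqref{est} gives
\[
\sqrt{\frac N2}\,\frac{H(\hat\beta-\bar\beta)}{a(x)}=(S_n/\hat\ell)^{-1}(A_1+A_2+A_3),
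\]
where
\begin{gather*}
A_1=\frac1{\sqrt N}\sum_ig(v_i)\xi_i,\qquad A_2=\frac1{\sqrt N}\sum_ig(v_i)\Big(\frac{a(X_{t_{i-1}})}{a(x)}-1\Big)\xi_i,\\
A_3=\frac1{a(x)\sqrt{2N}}\sum_ig(v_i)\big(Y_i-a(X_{t_{i-1}})w_i^2\big).
\end{gather*}
We apply \eqref{bv} to each sum; all bounds are uniform in $(x,h)$. By \eqref{key} and \eqref{ratio}, $\mathbb G_n=O_p(\sqrt{\log n})$ and $A_1=S\,\mathbb G_n+O_p(n^{-3c}\sqrt{\log n})$. The weight function in $A_2$ has total variation $O_p(h)$, so $A_2=O_p(hn^{c/2}\sqrt{\log n})=O_p(n^{-3c})$. By Lemma \ref{unifrem} and \eqref{ratio},
\[
|A_3|\le O_p(1)\big(\sqrt N\,u^{2-\alpha}+\sqrt{N\delta}\,\log n+n\vartheta\log n/\sqrt N\big).
\]
Here $\sqrt{N\delta}=O_p(\sqrt h)=O_p(n^{-2c})$. The errors which do not involve the threshold add up to $O_p(n^{-2c}\log n)$, which is w.h.p.\ at most $n^{-c}$. This proves \eqref{strong}. \qed

\subsection{The proof of Corollaries \ref{c1} and \ref{c2}}

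Let $\G=\mathcal H\vee\sigma(W_t:t\le1)$, completed. For every bounded $\G$-measurable $Y$,
\begin{equation}\label{mix}
E[Y|\G^\Pi]\to Y\quad\text{in }L^1\text{ as }|\Pi|\to0 .
\end{equation}
Indeed, this is clear for $Y=\one_Af(W_{s_1},\dots,W_{s_k})$ with $A\in\mathcal H$ and $f$ bounded and continuous, and such variables span a dense subspace of $L^1(\G)$. By Assumption \ref{a4}, $X$ is $\G$-measurable. For functions of the data it is therefore enough to check stable convergence against $\G$-measurable $Y$.

\begin{proof}[Proof of Corollary \ref{c1}]
The process $(\mathbb G_n(x,sh))_{s>0}$ is continuous and has marginals $\mathcal N(0,\Sigma)$. By Brownian scaling its law does not depend on $n$. It is independent of $\G_n$, so by \eqref{mix} it converges $\G$-stably, for the locally uniform topology, to a copy independent of $\G$. Evaluating at $s=\hat h/h$ shows that on $\{\ell(x)>0\}$, $\mathbb G_n(x,\hat h)$ converges $\G$-stably to an independent $\mathcal N(0,\Sigma)$ vector.

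Apply Theorem \ref{th2} with $\epsilon/2$. On $\{\ell(x)>0\}$, the ratio $N_{\hat h}(x)/(nh)$ has a positive finite limit in probability, so the right side of \eqref{strong} tends to zero by \eqref{U}. Lemma \ref{design}(iii) is uniform in the bandwidth, so \eqref{bias} holds with $\hat h$. In particular $\hat\sigma^2(x)\pr\sigma^2(x)$ on this event, and the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Put $\mathcal Z_n(x)=\Sigma_{kk}^{-1/2}\mathbb G_{n,k}(x,h)$. By Taylor's formula and \eqref{ratio}, $H(\bar\beta-\beta)=O_p(h^{p+1})$ uniformly on $\D_n$. On this set, $nh/\log n\le N_h(x)\le O_p(nh)$. Theorem \ref{th2} and \eqref{U} give first $\hat\sigma^2/\sigma^2=1+o_*(1)$ on $\D_n$, and then
\[
\sup_{\D_n}|\mathcal T_n-\mathcal Z_n|=o_p(1/\sqrt{\log n}).
\]
Since $\sup_{\D_n}|\mathcal Z_n|=O_p(\sqrt{\log n})$, we may replace $\mathcal T_n$ by $\mathcal Z_n$.

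The process $t\mapsto\mathcal Z_n(ht)$ is stationary, and its law does not depend on $n$. Its covariance vanishes for $|t|\ge2$ and equals
\[
1-\frac1{2\Sigma_{kk}}\int(\K_k(v+t)-\K_k(v))^2dv=1-\lambda_kt^2/2+o(t^2).
\]
Fix $z$ and put $q^2=2z+2\log(\sqrt{\lambda_k}/(\pi h))$. Call the intervals $[jh,(j+1)h]$ cells. We claim that if $A_n$ are nonrandom unions of cells, and $|A_n\triangle A|\to0$ for a Borel set $A$ of finite measure, then
\begin{equation}\label{poisson}
P\big(\sup\nolimits_{A_n}|\mathcal Z_n|\le q\big)\to\exp(-|A|e^{-z}).
\end{equation}
Suppose first that $A$ is a finite union of disjoint compact intervals, and that $A_n$ consists of the cells meeting $A$. Then \eqref{poisson} follows from Lemma \ref{extreme} and independence at distance $2h$. By the same lemma, $|\mathcal Z_n|$ exceeds $q$ on a given cell with probability at most $Ch$. So the left sides of \eqref{poisson} for two unions of cells differ by at most $C$ times the measure of their symmetric difference. Approximating a general $A$ in measure by finite unions of intervals proves the claim.

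Let $O=\{\ell>0\}$, which is a bounded nonempty open set. Let $\D_n^-$ be the union of the cells meeting $\{\ell_n^*\ge2/\log n\}$, and let $\D_n^+$ be the union of those meeting $\{\ell_n^*\ge1/(2\log n)\}$. By Theorem \ref{th2}(i) and Lemma \ref{design}, w.h.p.
\[
\{\ell\ge3/\log n\}\subset\D_n^-\subset\D_n\subset\D_n^+\subset O .
\]
Hence $|\D_n^\pm\triangle O|\pr0$ and $|\D_n|\pr|O|$. The sets $\D_n^\pm$ are $\G_n$-measurable, and so they are independent of $\mathcal Z_n$. Applying \eqref{poisson} along almost surely convergent subsequences gives
\[
P\big(\sup\nolimits_{\D_n^\pm}|\mathcal Z_n|\le q\,\big|\,\G_n\big)\pr\exp(-|O|e^{-z}).
\]
By \eqref{mix} and the inclusions above, for every bounded $\G$-measurable $Y\ge0$,
\[
E\big[Y\one\{\sup\nolimits_{\D_n}|\mathcal Z_n|\le q\}\big]\to E\big[Y\exp(-|O|e^{-z})\big].
\]
Thus $\frac12\sup_{\D_n}\mathcal Z_n^2-\log(\sqrt{\lambda_k}/(\pi h))$ converges $\G$-stably to $\log|O|+\mathsf G$. It remains to subtract $\log|\D_n|$.
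\end{proof}

\subsection{The proof of Proposition \ref{prop}}

Assumption \ref{a1} follows from the bounds on $\psi$ and from $\nu(E_1)<\infty$. Take $\mathcal H=\sigma(X_0,\mathfrak p)$. The increments of $W$ after time $t$, those of $\mathfrak p$ after time $t$, and $\F_t$ are mutually independent. So $W$ is a Brownian motion for $(\F_t\vee\mathcal H)$. Between the times $\tau_l$ the equation has locally Lipschitz coefficients, and hence $X$ is measurable with respect to $\G=\mathcal H\vee\sigma(W)$.

Let $A\in\mathbb N$, and let $g=(g_l)$ be a $\{0,1\}$-valued sequence with finitely many ones. Define $X^{A,g}$ by \eqref{sde} with three changes. Replace $\iota(X_{\tau_l-},z_l)$ by $g_l$. Project the state variable in every coefficient onto $[-A,A]$. Replace $\psi_1(\cdot,z)$ by zero if its supremum norm or its Lipschitz constant on $[-A,A]$ exceeds $A$.

The new equation has bounded, globally Lipschitz coefficients. Its piecewise constant Euler scheme $X^{A,g,\Pi}$ on $\Pi$ is $\G^\Pi$-measurable. The It\^o isometry and Gronwall's lemma give the standard bound
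\[
\sup_tE|X_t^{A,g}-X_t^{A,g,\Pi}|^2\le C_{A,g}|\Pi| .
\]
By pathwise uniqueness, $X=X^{A,g}$ before the first time at which $|X|>A$, or $\iota(X_{\tau_l-},z_l)\ne g_l$, or a discarded mark occurs. So there is a $\G$-measurable variable $\Xi$, with values in the countable set of pairs $(A,g)$, such that $X=X^\Xi$ on $[0,1]$ a.s.

Let $\Xi^\Pi$ be a most probable value of $\Xi$ given $\G^\Pi$. The proof of \eqref{mix} did not use Assumption \ref{a4}, and \eqref{mix} gives $P(\Xi^\Pi=\Xi)\to1$ as $|\Pi|\to0$. Since $\Xi$ lies in a finite set with probability arbitrarily close to one, the processes $X^\Pi=X^{\Xi^\Pi,\Pi}$ satisfy Assumption \ref{a4} with $\gamma=1/2$. \qed

\end{document}
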